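# A Note on the Existence of Minimizers for Nonconvex Problems with Infinitely Many Noncoercive Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theorem of Ito and Kunisch is extended from reflexive Banach spaces to vector spaces with a sequence of seminorms. Lower semicontinuity, compactness of bounded minimizing sequences and a retraction condition are assumed. No growth condition is imposed, and an unbounded minimizing sequence needs an asymptotic direction only with respect to some of the seminorms. The earlier hypotheses are shown to confine each sublevel set to a bounded neighbourhood of a finitely generated cone, whereas the new ones do not. Applications to $\ell^0$ minimization and to infinite networks are given.

## 1 Introduction

When a cost functional is not coercive, its minimizing sequences can run off to infinity. Recession methods extract a direction from such a sequence and pull the sequence back along it without raising the cost. In infinite dimensions the direction is usually required to be the strong limit of the normalized sequence. This suits a single elastic body, which has finitely many rigid motions. It does not suit an infinite network, whose parts may drift away at infinitely many different speeds, none of which is the largest.

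This note proves an existence theorem in which the direction has to describe the sequence only in some of the seminorms of the space, at a freely chosen scale. The cost must be lower semicontinuous and admit retraction along that direction, and bounded minimizing sequences must have convergent subsequences. We also prove that the usual normalization by a norm, combined with retraction, leaves room for only finitely many independent directions of escape. Examples with infinitely many such directions therefore cannot be reached from the earlier theorem by changing the norm.

## 2 The Existence Result and Applications

Let $X$ be a real vector space and let $G:X\to\mathbb R\cup\{+\infty\}$ be proper. The problem under study is

$$\min_{x\in X}G(x).\tag{P}$$

The value $m=\inf G$ is not assumed to be finite. A sequence is *minimizing* if $G(x_n)<\infty$ and $G(x_n)\to m$.

Ito and Kunisch [1, Theorem 2.1] proved that (P) is solvable if $X$ is a reflexive Banach space and

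- (A1) $G$ is weakly lower semicontinuous;
- (A2) $G+\frac\epsilon2|\cdot|^2$ is coercive for each $\epsilon>0$;
- (A3) whenever $|x_n|\to\infty$, $x_n/|x_n|\rightharpoonup d$ and $\sup_n G(x_n)<\infty$, the convergence is strong, and $G(x_n-\rho_nd)\le G(x_n)$ for large $n$ and suitable $\rho_n\in\,]0,|x_n|[$.

Conditions of this kind go back to Baiocchi, Buttazzo, Gastaldi and Tomarelli [2]. Auslender [3] and Penot [4] developed them into necessary and sufficient criteria in normed spaces. The finite-dimensional theory is treated in [5] and in [6], from which we take the word *retractive*. Rescaling an unbounded sequence by free factors to obtain a nonzero limit is the idea behind the recessive compactness of Luc and Penot [7, 8]. Our conditions, like those of [1], are only sufficient. They require no norm, and the rescaled sequence need not converge in $X$.

Fix seminorms $p_1,p_2,\dots$ on $X$, and call $\{x_n\}$ *bounded* if $\sup_np_i(x_n)<\infty$ for each $i$. A *direction* is a pair $(d,I)$, with $d\in X$ and $I\subset\mathbb N$, such that the set $\{i:p_i(d)>0\}$ is nonempty and its least element belongs to $I$. A sequence *escapes along* $(d,I)$ if, for some numbers $0<t_n\to\infty$,

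$$p_i\Big(\frac{x_n}{t_n}-d\Big)\to0\quad\text{for all }i\in I.\tag{1}$$

For $i\notin I$, the numbers $p_i(x_n)$ may grow arbitrarily faster than $t_n$. The direction is *retractive* if, whenever a minimizing sequence satisfies (1), there is $\theta<2$ such that

$$\text{for infinitely many }n,\quad G(x_n-\rho_nd)\le G(x_n)\ \text{ with some }\rho_n\in\,]0,\theta t_n].\tag{2}$$

The steps $\rho_n$ may be arbitrarily small.

In place of the quadratic regularization of [1], we choose real numbers $c_n>m$ with $c_n\to m$ and solve

$$\operatorname{lexmin}\ \big\{\big(\lfloor p_1(x)\rfloor,\dots,\lfloor p_n(x)\rfloor\big):G(x)\le c_n\big\}.\tag{$P_n$}$$

The lexicographic order well-orders the $n$-tuples of nonnegative integers, so $(P_n)$ always has a solution.

**Theorem 2.1** (Existence) *Let $X$ be a real vector space with seminorms $p_1,p_2,\dots$, and assume that*

(i) *$G$ is proper and lower semicontinuous on every affine line,*

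(ii) *every unbounded minimizing sequence has a subsequence which escapes along a retractive direction.*

*Then $G$ has a bounded minimizing sequence. If, in addition,*

(iii) *$G$ is sequentially lower semicontinuous for a topology in which every bounded minimizing sequence has a convergent subsequence,*

*then (P) has a global solution.*

The following lemma turns arbitrarily small steps into steps that $(P_n)$ can detect.

**Lemma 2.1** *Assume (i). Let $p$ be a seminorm with $p(d)>0$, and let $p(x_n/t_n-d)\to0$, where $0<t_n\to\infty$. Suppose that every sequence $y_n=x_n-s_nd$, with $\{s_n\}$ bounded and $G(y_n)\le G(x_n)$, satisfies (2) for some $\theta<2$. Then, for infinitely many $n$, there is $r_n>0$ such that*

$$G(x_n-r_nd)\le G(x_n),\qquad p(x_n-r_nd)\le p(x_n)-1.\tag{3}$$

*Proof* Put $a=p(d)$, $\epsilon_n=p(x_n/t_n-d)$ and $M=2/a$. By (i) there is a largest $s_n\in[0,M]$ with $G(x_n-s_nd)\le G(x_n)$. Apply (2) to $y_n=x_n-s_nd$, and set $r_n=s_n+\rho_n$ for the indices so obtained. The first inequality in (3) holds, and the maximality of $s_n$ gives

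$$M<r_n\le M+\theta t_n.$$

We have $p(x_n)\ge t_n(a-\epsilon_n)$ and $p(x_n-t_nd)=t_n\epsilon_n$. Convexity for $0\le r\le t_n$, and the triangle inequality for $r\ge t_n$, yield

$$p(x_n)-p(x_n-rd)\ge2(a-\epsilon_n)\min\{r,t_n\}-ar.\tag{4}$$

For $r=r_n$ and large $n$, the right side is at least the smaller of

$$M(a-2\epsilon_n)\qquad\text{and}\qquad t_n\big((2-\theta)a-2\epsilon_n\big)-aM.$$

These numbers tend to $2$ and to $+\infty$, respectively, which proves (3). □

*Proof of Theorem 2.1* Let $x_n$ solve $(P_n)$. The sequence $\{x_n\}$ is minimizing. Suppose that it is unbounded. By (ii), a subsequence escapes along a retractive direction $(d,I)$. Let $k$ be the least index with $p_k(d)>0$, so that $k\in I$.

Lemma 2.1 applies to this subsequence with $p=p_k$, because each sequence $\{y_n\}$ in its statement is again minimizing and satisfies (1) with the same $t_n$. Hence, for some $n\ge k$, there is a point $y=x_n-r_nd$ with

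$$G(y)\le c_n,\qquad\lfloor p_k(y)\rfloor<\lfloor p_k(x_n)\rfloor.$$

For $i<k$ we have $p_i(d)=0$, and thus $p_i(y)=p_i(x_n)$. This contradicts the optimality of $x_n$ in $(P_n)$. Therefore $\{x_n\}$ is bounded.

Under (iii), a subsequence converges to a point $x^*$ with $G(x^*)\le m$. □

We next give a version in which no seminorms appear. It concerns locally convex spaces in which the closed linear span of each sequence is separated by countably many continuous linear functionals. This class contains all metrizable locally convex spaces, with their own or their weak topology. It also contains the duals of separable normed spaces with the weak* topology, and the spaces of distributions.

**Corollary 2.1** *Let $X$ be such a space, and let $G$ be proper and sequentially lower semicontinuous. Suppose that every minimizing sequence has a subsequence which either converges, or satisfies*

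$$x_n/t_n\to d\ne0,\qquad G(x_n-\rho_nd)\le G(x_n)$$

*for some $d\in X$, $t_n\to\infty$ and $\rho_n\in\,]0,t_n]$. Then (P) has a global solution.*

*Proof* Passing to the closed span of one minimizing sequence, we may assume that continuous linear functionals $\ell_1,\ell_2,\dots$ separate $X$. Put $p_i=|\ell_i|$, and suppose that (P) has no solution. The first alternative then never occurs. So every minimizing sequence has a subsequence escaping along some $(d,\mathbb N)$, and in particular is unbounded.

We show that every direction $(d,\mathbb N)$ is retractive. Let a minimizing sequence satisfy (1), and let $d',t_n',\rho_n'$ be the data which the hypothesis provides for a subsequence. Applying a functional with $\ell_i(d)\neq0$ shows that $t_n/t_n'$ tends to a finite limit $\lambda\ge0$. Applying all the functionals gives $d'=\lambda d$, so $\lambda>0$. Thus (2) holds with $\rho_n=\lambda\rho_n'$ and $\theta=3/2$.

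Theorem 2.1 now gives a bounded minimizing sequence, a contradiction. □

The freedom in the scale $t_n$ matters. If one keeps $t_n=|x_n|$ and merely replaces the strong limit in (A3) by a nonzero weak limit, no further functionals are admitted. This is part of the next result, which also strengthens the conclusion of [1]. Its covering argument is akin to the passage from local to global polyhedrality for convex sets [9].

**Theorem 2.2** (Finitely many directions) *Let $X$ be a normed space, let $G$ satisfy (i), and let $S=\{G\le c\}$ with $c\in\mathbb R$. Suppose that every sequence in $S$ with $|x_n|\to\infty$ has a subsequence such that*

$$\frac{x_n}{|x_n|}\rightharpoonup d\ne0,\qquad G(x_n-\rho_nd)\le G(x_n)\ \text{ for some }\rho_n\in\,]0,|x_n|].\tag{5}$$

*Then the convergence in (5) is strong. Moreover, there are $R>0$ and finitely many vectors $d_1,\dots,d_K$ such that every $x\in S$ can be written as*

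$$x=y+\sum_{j=1}^Ks_jd_j,\qquad s_j\ge0,\quad|y|\le R,\quad G(y)\le G(x).\tag{6}$$

*Proof* *Step 1.* We first prove (6) under the following assumption: every sequence in $S$ with $|x_n|\to\infty$ has a subsequence for which $x_n/|x_n|\to d$ strongly and (2) holds with $t_n=|x_n|$ and some $\theta<2$.

Let $D$ be the set of all strong limits of $x_n/|x_n|$, where $x_n\in S$ and $|x_n|\to\infty$. Given $v_n\in D$, choose $x_n\in S$ with $|x_n|>n$ and $\big|x_n/|x_n|-v_n\big|<1/n$. A subsequence of $\{v_n\}$ then converges in $D$. Hence $D$ is compact.

Let $d\in D$. Every sequence in $S$ with $y_n/t_n\to d$ and $t_n\to\infty$ satisfies (2) for some $\theta<2$, since $|y_n|/t_n\to1$. Consequently there is $\delta(d)>0$ such that each $x\in S$ with

$$|x|>1/\delta(d),\qquad\big|x/|x|-d\big|<\delta(d)$$

admits $r>0$ with $G(x-rd)\le G(x)$ and $|x-rd|\le|x|-1$. Indeed, exceptional points for $\delta=1/n$ would form a sequence contradicting Lemma 2.1.

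Cover $D$ by finitely many open balls with centres $d_j\in D$ and radii $\delta(d_j)$. For large $R$, their union contains $x/|x|$ for all $x\in S$ with $|x|>R$, since otherwise $D$ would have a point outside the union. Take $R$ also larger than every $1/\delta(d_j)$.

From any point of $S$ of norm greater than $R$ we can now subtract a positive multiple of some $d_j$, lowering the norm by at least one without raising $G$. Finitely many such steps give (6).

*Step 2.* Assume (5), and let $x_n\in S$ with $|x_n|\to\infty$. Let $X_0$ be the closed span of this sequence. Choose functionals $\ell_i$ of norm at most one which separate $X_0$, and define on $X_0$ the norm

$$q(x)=\sum_i2^{-i}|\ell_i(x)|\le|x|.$$

Bounded weakly convergent sequences in $X_0$ converge for $q$. There is a constant $C$ with

$$|x|\le C(1+q(x))\quad\text{on }S\cap X_0,$$

for otherwise (5) would produce a nonzero $d\in X_0$ with $q(d)=0$.

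Let $u_n\in S\cap X_0$ with $q(u_n)\to\infty$. Along a subsequence as in (5), we have $q(u_n)/|u_n|\to q(d)>0$, and $u_n/q(u_n)\to d/q(d)$ for $q$. The steps along $d/q(d)$ have length $\rho_nq(d)\le(1+o(1))q(u_n)$. Thus Step 1 applies in $(X_0,q)$.

It follows that $x_n$ differs from an element of a fixed finite-dimensional subspace by a point $y_n\in S\cap X_0$, where $q(y_n)$ is bounded. Then $|y_n|$ is bounded too, and $\{x_n/|x_n|\}$ is relatively compact in the original norm. So the convergence in (5) is strong, and Step 1 applies in $X$. □

Since (6) involves only finitely many vectors, a form of existence survives without weak lower semicontinuity. We use Stegall's principle [10]: if $g$ is proper, lower semicontinuous, bounded below and has bounded domain in a reflexive Banach space $Y$, then $g-f$ attains its minimum for a dense set of $f\in Y^*$.

**Corollary 2.2** *In Theorem 2.2, let $X$ be a reflexive Banach space and $c>m$. Let $G$ be lower semicontinuous for the norm and bounded below on bounded sets. Put $L=\operatorname{span}\{d_1,\dots,d_K\}$. Then $G-f$ attains its minimum over $S$ for a dense set of $f$ in the annihilator $L^\perp$.*

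*Proof* On $X/L$ define $g(\xi)=\inf\{G(y):y\in S\cap\xi,\ |y|\le R\}$. As $\dim L<\infty$, a bounded sequence whose classes converge has a convergent subsequence. Hence $g$ is lower semicontinuous, and the infimum is attained when finite. Also, $g$ is proper, is bounded below and has bounded domain. By (6), $\inf_S(G-f)=\inf(g-f)$ for $f\in L^\perp=(X/L)^*$. Stegall's principle completes the proof. □

**Remark 2.1** (a) Theorem 2.1 contains the theorem of [1], with (A2) omitted. Take $p_1=|\cdot|$, $p_i=0$ for $i>1$, and the weak topology. By (A3), an unbounded minimizing sequence has a subsequence escaping along some $(d,\{1\})$ with $|d|=1$. This direction is retractive, since (1) forces $|x_n|/t_n\to1$ and $x_n/|x_n|\to d$. The weak* version in [1, Remark 2.1(a)] follows in the same way.

(b) The vector used for retraction may vary within a prescribed set. Given $(d,I)$, let $k$ be the least index with $a=p_k(d)>0$, and let $0\le\gamma<1$. Let $Z\ne\emptyset$ be convex, and sequentially compact in a vector topology for which $G$ is sequentially lower semicontinuous. Suppose that each $p_i$ is bounded on $Z$ and that

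$$p_i(z)=0\quad(i<k),\qquad p_k(z-d)\le\gamma a\qquad\text{for all }z\in Z.$$

Then Theorem 2.1 remains valid if (2) holds with some $z_n\in Z$ in place of $d$, and with $\theta<2/(1+\gamma)$.

To see this, take $M=2/((1-\gamma)a)$ in the proof of Lemma 2.1, and maximize $s$ over the pairs $(s,z)\in[0,M]\times Z$ with $G(x_n-sz)\le G(x_n)$. By convexity, the two steps add up to $r_n$ times an element of $Z$. The right side of (4) is lowered by $\gamma ar$, and the two resulting bounds still tend to $2$ and $+\infty$.

In a reflexive space, the balls $Z=\{|z-d|\le\gamma\}$ cover the condition $z_n\to z$, $|z-d|<1$ of [5], quoted in [1, Remark 2.1(b)]. For each $d$ one radius suffices: otherwise, far enough terms of exceptional sequences for $\gamma=1-1/j$, $j\in\mathbb N$, would form a sequence violating that condition.

(c) In Corollary 2.1, by contrast, $d$ cannot be replaced in the inequality by arbitrary vectors $z_n\to d$. Let $X=\mathbb R^{\mathbb N}$, with unit vectors $e_i$. For a sequence $\mu$ of positive integers put

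$$k_1=1,\qquad k_{j+1}=k_j+\mu_j,\qquad x(\mu)=\sum_j\Big(\mu_j+\frac1{\mu_{j+1}}\Big)e_{k_j}.$$

Let $G(x(\mu))=1/\mu_1$, and $G=+\infty$ elsewhere. If $x(\mu^n)$ converges, successive extraction gives a subsequence along which each $\mu_j^n$ is eventually constant. Hence $G$ is lower semicontinuous.

A minimizing sequence has $\mu_1^n\to\infty$ and $x(\mu^n)/\mu_1^n\to e_1$. Raising $\mu^n_2$ by one leaves $G$ unchanged. It subtracts a vector $\rho_nz_n$, where $0<\rho_n<1$ and $z_n$ agrees with $e_1$ in the first $\mu_1^n$ coordinates. Thus $z_n\to e_1$, but the infimum $0$ is not attained.

(d) The requirement that $I$ contain the least index with $p_i(d)>0$ cannot be dropped. On $\mathbb R^2$ with the coordinate seminorms, $G(s,t)=e^{-s-t}$ would otherwise be admitted, with $d=\pm(1,-1)$ and $I=\{1\}$ or $I=\{2\}$.

In the examples, $x^i$ denotes the $i$th component of $x$.

**Example 2.1** ($\ell^0$ minimization) Let $X$ be the space of finitely supported sequences, and let $|x|_0$ count the nonzero entries of $x$. Let $A$ be a linear map from $X$ into a Hilbert space, let $\beta>0$, and let $J_i\ni0$ be closed intervals. Consider

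$$\min\ \tfrac12|Ax-b|^2+\beta|x|_0\quad\text{subject to }x^i\in J_i\text{ for all }i.$$

We show that a solution exists for every $b$ if

$$\bigcap_{k}\overline{\operatorname{span}}\{Ae_i:i\ge k\}=\{0\}.\tag{7}$$

In [1, Example 2.1], $A$ is bounded on $\ell^2$ with closed range and finite-dimensional kernel. Such an operator is bounded below on $\overline{\operatorname{span}}\{e_i:i\ge k\}$ for large $k$, which implies (7). Condition (7) also holds for every map into $\ell^2$ whose matrix has finitely many nonzero entries in each row, whatever its kernel and range.

Take $p_i(x)=|x^i|$; condition (i) is clear. Along a minimizing sequence, $|x_n|_0$ and $|Ax_n|$ are bounded. After extraction, $x_n=u_n+w_n$, where $u_n$ has a fixed finite support $F$ and the support of $w_n$ eventually avoids each finite set.

By (7), any bounded sequence of scalar multiples of $Aw_n$ tends weakly to zero. If $|Au_n|\to\infty$ along a subsequence, it follows that $Au_n/|Au_n|\rightharpoonup0$. This is impossible for unit vectors in a finite-dimensional space. Hence $\{Au_n\}$ is bounded and $Aw_n\rightharpoonup0$.

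If $\{x_n\}$ is unbounded, we can arrange that $t_n=|u_n|_{\ell^2}\to\infty$ and $u_n/t_n\to d\neq0$. Then $Ad=0$, and the sequence escapes along $(d,F)$. For any minimizing sequence $\{y_n\}$ escaping along $(d,F)$, the entries $y_n^i$ with $d^i\ne0$ diverge with the sign of $d^i$. Thus, for large $n$, the point $y_n-d$ is feasible and has the same cost as $y_n$. This proves (ii).

For the bounded minimizing sequence of Theorem 2.1 we may assume that $u_n\to u$. Then $u$ is feasible, $Ax_n\rightharpoonup Au$, and $|u|_0\le|x_n|_0$ for large $n$. So $u$ is a solution.

**Example 2.2** (Networks with breakable couplings) Call a function $\phi:Y\to[0,\infty]$ on a Banach space *admissible* if it is weakly lower semicontinuous and

$$t_n\to\infty,\quad y_n/t_n\to y,\quad\sup_n\phi(y_n)<\infty\quad\Longrightarrow\quad\phi(y_n-y)\le\phi(y_n)\text{ for large }n.$$

This is a variant of the asymptotic level stability of [5]. Indicator functions of closed half-spaces are admissible. By (4), so is $\psi(|y-b|)$ for every nondecreasing lower semicontinuous $\psi\ge0$. Finite sums of admissible functions are admissible.

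Let $X=\prod_iX_i$ with reflexive Banach spaces $X_i$, let $p_i(x)=|x^i|$, and let

$$G(x)=\sum_{j=1}^\infty\phi_j(A_jx)\tag{8}$$

be proper. Here each $\phi_j$ is admissible on a Banach space $Y_j$, and each $A_j$ is a bounded linear map of finitely many components of $x$. Assume that there are finite-dimensional subspaces $N_i\subset X_i$ such that, for each $i$, $\operatorname{dist}(x^i,N_i)$ is bounded on every sublevel set. This is automatic if the $X_i$ are finite-dimensional. Conditions (i) and (iii) hold for the product of the weak topologies, by Fatou's lemma and diagonal extraction.

We claim that (8) has a minimizer if

$$\liminf_{j\to\infty}\kappa_j>0,\qquad\text{where }\kappa_j=\liminf_{|y|\to\infty}\phi_j(y).\tag{9}$$

Let $\{x_n\}$ be an unbounded minimizing sequence. Write $x_n=v_n+w_n$, with $v_n\in N=\prod_iN_i$ and $\{w_n\}$ bounded. After extraction, one component of $x_n$ diverges in norm, and each $\{A_jx_n\}$ is either bounded or divergent in norm. Let $E$ be the set of indices $j$ of the second kind. Fatou's lemma gives $\sum_{j\in E}\kappa_j\le m<\infty$, so $E$ is finite by (9).

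Choose $I=\{1,\dots,k\}$ to contain the divergent component and all components entering some $A_j$ with $j\in E$. Put $t_n=\max_{i\in I}|v_n^i|$, so that $t_n\to\infty$. After a further extraction, $v_n^i/t_n$ converges for each $i\in I$, and not all the limits vanish.

We complete these limits by algebraic duality, as in Toeplitz's treatment of row-finite systems [11]. The space $N$ is the algebraic dual of $N'=\bigoplus_iN_i^*$. The map $\xi\mapsto\lim_n\xi(v_n)/t_n$ is linear on the subspace of $N'$ where this limit exists in $\mathbb R$. Extend it linearly to $N'$, and let $d\in N$ represent the extension. Then $(d,I)$ is a direction along which $\{x_n\}$ escapes.

For $j\notin E$ and $\eta\in Y_j^*$, the restriction of $\eta\circ A_j$ to $N$ belongs to $N'$ and is bounded along $\{v_n\}$. Hence $A_jd=0$ for all $j\notin E$.

Now let $\{y_n\}$ be any minimizing sequence escaping along $(d,I)$. Subtracting $d$ changes only the finitely many terms with $j\in E$. These depend only on components in $I$, so admissibility gives $G(y_n-d)\le G(y_n)$ for large $n$. This proves (ii) and the claim.

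Positivity of each $\kappa_j$ would not suffice. On $\mathbb R$, let $h_j(s)=2^{-j}$ for $s<j$ and $h_j(s)=0$ otherwise. The functions $2^{-j}+h_j$ are admissible, but their sum does not attain its infimum $1$.

**Example 2.3** (Anchored networks) Keep the setting of (8), but drop (9). Suppose instead that each component enters only finitely many terms, and call two indices *neighbours* if they enter a common term. Suppose also that $G(x)\ge\sum_ig_i(x^i)$ with $g_i\ge0$, and put $\lambda_i=\liminf_{|v|\to\infty}g_i(v)$. Then a minimizer exists provided that

$$\sum_{l}\lambda_{i_l}=\infty\quad\text{for every infinite path }i_1,i_2,\dots\text{ of distinct successive neighbours}.\tag{10}$$

Given an unbounded minimizing sequence, extract so that the components in a nonempty set $U$ diverge in norm and all others are bounded. Then $\sum_{i\in U}\lambda_i<\infty$. By (10) and König's lemma, every connected component of $U$ is finite. Let $C$ be one of them, and put $t_n=\max_{i\in C}|x_n^i|$.

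Since $\operatorname{dist}(x_n^i,N_i)$ is bounded, we may assume that $x_n^i/t_n\to d^i$ for $i\in C$, with not all $d^i$ zero. Put $d^i=0$ for $i\notin C$, and let $I$ consist of $C$ and its neighbours. The components in $I\setminus C$ are bounded, so (1) holds. Subtracting $d$ changes only finitely many terms, and they depend only on components in $I$. As before, $(d,I)$ is retractive, and Theorem 2.1 applies.

Condition (10) is sharp for every locally finite graph and all prescribed $\lambda_i$. If it fails along a path, take $X_i=\mathbb R$ and impose $x^{i_l}=x^{i_{l+1}}$ for all $l$. Let $g_{i_l}=\lambda_{i_l}+h_l$ on the path, and $g_i(s)=\min\{|s|,\lambda_i\}$ elsewhere. The constrained infimum of $\sum_ig_i(x^i)$ is $\sum_l\lambda_{i_l}$, and it is not attained.

A simple problem satisfying (10) is

$$\min\ \sum_{i\ge1}\min\{|x^{i+1}-x^i|^2,2^{-i}\}+\sum_{i\text{ odd}}|x^i|^2\quad\text{subject to }x^i\ge3\text{ for even }i.$$

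At a feasible point of cost at most $1$, the odd entries satisfy $|x^i|\le1$, so the first sum equals $1$. The solutions are therefore exactly the feasible points whose odd entries vanish. This set contains no line, but it contains rays in infinitely many independent directions. By Theorem 2.2, condition (5) fails at every level $c\ge m$, for every norm on a subspace containing these rays. Thus the hypotheses of Theorem 2.1 are strictly weaker than those of [1], even if the latter are imposed only at the optimal level and in a freely chosen norm.

**Example 2.4** (Infinitely many elastic bodies) Let $\Omega_i\subset\mathbb R^3$ be disjoint bounded Lipschitz domains, and let $X_i=H^1(\Omega_i)^3$. For $j\in\mathbb N$, let $\Gamma_j$ be an interface between two of the bodies, with unit normal $\nu_j$ and displacement jump $[u]_j$. Let $\epsilon(u)$ be the linearized strain, and let the prestrains $\eta_i$ satisfy $\sum_i|\eta_i|_{L^2}^2<\infty$. For $\kappa>0$ consider

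$$\min\ \sum_i\int_{\Omega_i}|\epsilon(u^i)-\eta_i|^2\,dx+\sum_j\min\Big\{\int_{\Gamma_j}|[u]_j|^2\,ds,\ \kappa\Big\},$$

subject to the averaged non-penetration conditions $\int_{\Gamma_j}[u]_j\cdot\nu_j\,ds\ge0$.

With the constraints included in the interface terms, this problem has the form (8), and $G(0)<\infty$. Korn's inequality bounds the distance of $u^i$ from the space $N_i$ of infinitesimal rigid motions. The constants in (9) are infinite for the elastic terms and at least $\kappa$ for the interface terms. Hence a minimizer exists. No body has to be clamped, and a body may touch infinitely many others.

## 3 Conclusions

Lexicographic selection extends the theorem of Ito and Kunisch to spaces with countably many seminorms. Under lower semicontinuity and compactness of bounded minimizing sequences, it suffices to retract along directions that describe an escaping sequence only partially. The original hypotheses allow only finitely many independent directions of escape, while the new ones cover sparse problems and networks with infinitely many. We leave open whether Corollary 2.1 holds without local convexity. The case of convergence in measure would be of particular interest for fracture models with unknown crack sets.

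## References

1. Ito, K., Kunisch, K.: A note on the existence of nonsmooth nonconvex optimization problems. J. Optim. Theory Appl. **163**, 697–706 (2014)
2. Baiocchi, C., Buttazzo, G., Gastaldi, F., Tomarelli, F.: General existence theorems for unilateral problems in continuum mechanics. Arch. Ration. Mech. Anal. **100**, 149–189 (1988)
3. Auslender, A.: Noncoercive optimization problems. Math. Oper. Res. **21**, 769–782 (1996)
4. Penot, J.-P.: Noncoercive problems and asymptotic conditions. Asymptot. Anal. **49**, 205–215 (2006)
5. Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in Optimization and Variational Inequalities. Springer, New York (2003)
6. Bertsekas, D.P., Tseng, P.: Set intersection theorems and existence of optimal solutions. Math. Program. **110**, 287–314 (2007)
7. Luc, D.T., Penot, J.-P.: Convergence of asymptotic directions. Trans. Am. Math. Soc. **353**, 4095–4121 (2001)
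8. Luc, D.T.: Recessively compact sets: properties and uses. Set-Valued Anal. **10**, 15–35 (2002)
9. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
10. Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. **236**, 171–176 (1978)
11. Toeplitz, O.: Über die Auflösung unendlichvieler linearer Gleichungen mit unendlichvielen Unbekannten. Rend. Circ. Mat. Palermo **28**, 88–96 (1909)
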